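# Cheap Talk before Presidential Debates

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a debate, candidates tell voters what to expect of them. We ask whether such talk can affect the election in the model of Klunover and Morgan, extended to a series of debates whose results are independent given the challenger's quality. With one or two debates it cannot, whatever the distribution of quality and the debate technology. With three it can. If debates are Tullock contests with exponent $r$, talk affects the election in some equilibrium, for some distribution of quality, if and only if there are at least three debates and $r<1/2$. Whenever two statements have different effects, the challengers who make them alternate at least three times along the quality scale. For general technologies, we give a sufficient condition and a similar necessary condition for talk to be always ineffective.

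## 1. Introduction

Each US presidential campaign from 2000 to 2016 included three debates between the main candidates, and the 2020 campaign included two. Debates are usually preceded by an "expectations game," in which campaigns advertise or play down their candidate's abilities. These statements cost nothing, and every candidate wants to be thought able. Still, a statement is a kind of bet: voters will interpret the debates in its light, and strong and weak candidates expect different results. It is therefore not obvious that voters should ignore it.

Klunover and Morgan (2020) study a single debate between an incumbent of known quality and a privately informed challenger. They find that announcing a willingness to debate reveals nothing. We ask two further questions. Can anything that the challenger says affect the election once debates are scheduled? If so, how does this depend on their number and accuracy?

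We retain their voter and candidates, allow $n$ debates, and let the challenger first make a costless public statement. We call talk *influential* if two statements used in equilibrium lead to different expected qualities after the same debate record.

With one or two debates, talk is never influential. With any number of debates, two statements that have different effects must be made by interleaved sets of challengers, in the pattern ABAB or a longer one. Influential talk can therefore neither separate the strong from the weak nor separate the average from the extremes.

Nevertheless, influential equilibria exist, and the voter strictly gains from them. Suppose a challenger of quality $q$ beats an incumbent of quality $q_I$ with probability $q^r/(q^r+q_I^r)$. If $r\ge 1/2$, no number of debates makes talk influential. If $r<1/2$, so that debates are sufficiently noisy, any number from three upward does so for some distributions of quality, including some with smooth positive densities. This holds for every electoral shock with a continuous positive density.

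After a review of related work, Section 2 sets out the model and Section 3 states the results. Section 4 allows refusals to debate and statements between debates. Section 5 concludes.

**Review of the literature**

Our challenger is a cheap-talk sender (Crawford and Sobel, 1982) whose preferences do not depend on her type, as in Chakraborty and Harbaugh (2010) and Lipnowski and Ravid (2020). The idea that a receiver's own information can make talk credible appears in Seidmann (1990), Watson (1996) and Olszewski (2004). Arieli et al. (2023) study a sender with state-independent preferences who faces an informed receiver when there are two states. The equilibria found here require at least four. Non-monotone behavior ahead of a noisy signal also arises in Feltovich et al. (2002), where signaling is costly.

The closest paper is Silva (2024). His decision maker chooses between two alternatives after hearing from a biased agent and observing a noisy signal. He shows that the value of communication depends on an affiliation condition, and argues that self-appraisals are generally useful only when ability is multidimensional. Here ability is one-dimensional and the debate record is affiliated with it, but an electoral shock moves the voter's standard. In this setting affiliation does not rule out valuable communication. For Tullock contests, we find exactly which exponents and numbers of debates do.

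The impossibility proofs use the classical sign-counting methods of total positivity (Karlin, 1968; Pinkus, 2010). When quality is proportional to the odds of winning, the key step amounts to the known fact that a totally positive stochastic kernel cannot increase the number of monotone pieces of a function. In general, we need total positivity of a matrix of posterior covariances, which does not follow from that of the signal.

## 2. The Model

The incumbent's quality $q_I>0$ is public. The challenger privately observes her quality $q$, drawn from a distribution $p$ on $(0,\infty)$ with finite mean. There are $n\ge1$ debates. Given $q$, the challenger wins each independently with probability $\theta(q)$, where

(1) $\theta$ is continuous and strictly increasing, $\theta(0)=0$, and $\theta(q)\to1$ as $q\to\infty$.

We suppress the dependence of $\theta$ on $q_I$. Klunover and Morgan also assume concavity. We do not need it, although it holds in the numerical example below and for Tullock contests with $r\le1$.

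We identify a challenger with her odds of winning a debate, $z=\theta/(1-\theta)$, and call $z$ her type. Her quality is then $q=v(z)$, where $v$ is an increasing bijection of $(0,\infty)$. For the contest of Tullock (1980),

(2) $\theta(q)=\dfrac{q^r}{q^r+q_I^r}$ and $v(z)=q_Iz^{1/r}$, where $r>0$.

*2.1 The voter*

The voter observes the challenger's statement and the debate results, and forms an expectation $\bar q^{el}$ of her quality. The challenger is elected if $\bar q^{el}-q_I>\varepsilon$. The shock $\varepsilon$ is independent of everything else and has a continuous, strictly increasing distribution function $G$. The challenger's probability of election is thus $G(\bar q^{el}-q_I)$.

*2.2 Timeline*

1. The challenger chooses a statement $m$, possibly at random, from a finite or countable set with at least two elements.
2. The debates are held, and she wins $k$ of them.
3. The shock is drawn and the voter votes.

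Participation is mandatory until Section 4.

*2.3 The challenger*

A statement is *used* if it has positive probability. For a used statement $m$, define the measure $\mu_m(dz)=(1+z)^{-n}\Pr(m,dz)$. By Bayes' rule, expected quality after $m$ and $k$ wins is

(3) $f_m(k)=\dfrac{\int z^kv(z)\,d\mu_m}{\int z^k\,d\mu_m}$.

The challenger maximizes her probability of election. Type $z$ gains $(1+z)^{-n}u(z)$ by saying A instead of B, where

(4) $u(z)=\sum_{k=0}^n c_kz^k$ and $c_k=\binom nk\big[G(f_A(k)-q_I)-G(f_B(k)-q_I)\big]$.

A strategy is an *equilibrium* if, for every pair of used statements A and B, we have $u\ge0$ $\mu_A$-almost everywhere and $u\le0$ $\mu_B$-almost everywhere. Every Perfect Bayesian Equilibrium has this property. Unused statements can be ignored, since the voter can interpret them as one of the used ones.

An equilibrium is *influential* if $f_A\ne f_B$ for two used statements. Otherwise $\bar q^{el}=E[q\mid k]$, exactly as if the challenger had said nothing. A non-influential equilibrium always exists.

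## 3. Results

*3.1 Counting sign changes*

If the challenger's preference between two statements reverses $\ell$ times as her type rises, then (4) implies that the voter's ranking of them reverses at least $\ell$ times as the number of wins rises. The question is whether Bayes' rule can produce that many reversals.

Let $\mu$ put weights $\mu_i>0$ on types $z_1<\dots<z_N$, where $N\ge2$. Define $f(k)$ from $\mu$ as in (3), and let

(5) $K_{kj}=\sum_{i>j}\mu_iz_i^k\big(v(z_i)-f(k)\big)$, for $0\le k\le n$ and $1\le j<N$.

Up to a positive factor in each row, this is the covariance, after $k$ wins, between quality and the indicator of $z>z_j$.

We say that *property $Z_\ell$* holds if, for all $w_0,\dots,w_{\ell-1}>0$ and $0<\gamma_0<\dots<\gamma_{\ell-1}$, the function

(6) $\Phi(z)=\sum_{k=0}^{\ell-1}w_k(-z)^k\big(v(z)-\gamma_k\big)$

has at most $\ell$ distinct positive zeros. This property depends only on the debate technology.

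***Lemma 1*** *If $Z_1,\dots,Z_\ell$ hold, then for every such $\mu$ all minors of $K$ of order at most $\ell$ are positive.*

***Lemma 2*** *Suppose A and B are used in an equilibrium and $f_A\neq f_B$. Then for some $\ell\le n$:*

*(i) there are $\ell+1$ types that, in increasing order, alternately say A and B with positive probability;*

*(ii) at least one of $Z_1,\dots,Z_\ell$ fails.*

Let $D$ be either the *slit plane* $\mathbb C\setminus(-\infty,0]$ or the *right half-plane* $\{\operatorname{Re}z>0\}$. We call $v$ *regular on $D$* if it extends analytically to $D$ and takes no value in $[0,\infty)$ at non-real points of $D$. Regularity on the slit plane says that $\sqrt v$ maps the upper half-plane analytically into itself. By the theorem of Löwner (1934), this is equivalent to operator monotonicity of $\sqrt v$.

***Lemma 3***

*(i) $Z_1$ and $Z_2$ always hold.*

*(ii) If $v$ is regular on the slit plane, then $Z_\ell$ holds for every $\ell$.*

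The proofs are collected in the appendix.

*3.2 Equilibrium*

***Proposition 1*** *For every $\theta$, $p$ and $G$:*

*(i) If $n\le2$, no equilibrium is influential.*

*(ii) For any $n$, if A and B are used in an equilibrium and $f_A\ne f_B$, then there are four types that, in increasing order, alternately say A and B with positive probability.*

***Proposition 2*** *If $v$ is regular on the slit plane, no equilibrium is influential, whatever $n$, $p$ and $G$.*

Proposition 2 covers, for instance, $\theta(q)=1-e^{-q/q_I}$, for which $v(z)=q_I\log(1+z)$. The next result shows that an analytic condition of this kind is unavoidable.

***Proposition 3***

*(i) If $v(x)/x^2<v(y)/y^2$ for some $x<y$, then with three debates there is an influential equilibrium for some $p$ and $G$.*

*(ii) If there is no influential equilibrium for any $n$, $p$ and $G$, then $v$ is regular on the right half-plane.*

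Part (i) applies whenever the elasticity of the odds of winning with respect to quality is below $1/2$ somewhere. Part (ii) implies that if $v$ is not real-analytic, talk is influential for some $n$, $p$ and $G$. For Tullock contests the answer is exact and does not require choosing $G$.

***Proposition 4*** *Let $\theta$ be given by (2), and fix any $G$ with a continuous positive density. An influential equilibrium exists for some $p$ if and only if*

$$n\ge3\quad\text{and}\quad r<\tfrac12 .$$

*In that case, some six-point distribution $p^*$ has an equilibrium with two used statements in which every type strictly prefers her own statement to the other. Moreover, every atomless $p$ sufficiently close to $p^*$, in distribution and in mean, has an influential equilibrium.*

To see where $1/2$ comes from, substitute (2) into (6). If $r>1/2$, each power $z^{k+1/r}$ is adjacent or equal to $z^{k+1}$ when the powers are ordered, and their coefficients have the same sign. The terms fall into $\ell+1$ groups of constant sign, and Descartes' rule gives $Z_\ell$. If $r<1/2$, then $z^{k+1/r}$ overtakes $z^{k+2}$ and this grouping breaks down.

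*3.3 Information analysis*

As a function of $\bar q^{el}$, the voter's expected payoff has derivative $G(\bar q^{el}-q_I)$, so it is strictly convex. In an influential equilibrium, $\bar q^{el}$ is a nontrivial mean-preserving spread of $E[q\mid k]$. The voter is therefore strictly better off than with the debates alone.

The effects constructed in the proof of Proposition 4 are small. The following example has a different technology and an appreciable effect on beliefs. There are three debates and five types, and $G$ is linear on $[-q_I,8000-q_I]$. The slopes between successive points $(q,\theta)$, starting at the origin, decrease. Hence a strictly concave $\theta$ satisfying (1) passes through them.

**Table 1**

| Quality | $10^{-5}$ | $2\cdot10^{-5}$ | $10^{-3}$ | 1000 | 8000 |
|---|---|---|---|---|---|
| $\theta$ | 0.02 | 0.03 | 0.15 | 0.20 | 0.50 |
| Relative frequency | 10000 | 10000 | 4000 | 20 | 11 |
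| Statement | A | B | B | A | B |
| Expected gain in $\bar q^{el}$ from A over B | 0.018 | −0.027 | −0.063 | 0.034 | −3.26 |

The last row is computed from (3), which gives, for $k=0,1,2,3$,

$$f_A\approx(1.087,\ 13.152,\ 140.351,\ 666.667),\qquad f_B\approx(0.950,\ 15.339,\ 127.014,\ 726.313).$$

Every type strictly prefers her own statement. After each record, the two expectations differ by roughly 9 to 17 percent.

The reversals arise as follows. After A, each win multiplies the posterior odds of the strong type by about 12. After B, the first win multiplies them by about 16, but the second by only about 8, because the type with $\theta=0.15$ has become the likely alternative. After three wins B leads again, since the expectation following A cannot exceed 1000.

## 4. Voluntary participation and later statements

Suppose that, as in Klunover and Morgan, both candidates must first agree to the series. The impossibility results hold for every $p$, so they apply whatever the voter infers from agreement.

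The equilibria of Proposition 4 survive this stage whenever $G$ is concave on $[-q_I,\infty)$. Every challenger agrees if the voter attributes her refusal to the bottom of the support of $p$. A refusal by the incumbent leaves beliefs at $p$, so she also agrees, by Jensen's inequality.

Further opportunities to speak do not overturn the impossibility results.

***Proposition 5*** *Suppose the challenger can make a statement before each debate and after the last one. If $n\le2$, or if $v$ is regular on the slit plane, then $\bar q^{el}=E[q\mid k]$ on the path of every Perfect Bayesian Equilibrium.*

## 5. Conclusion

In this model, a challenger's words can affect the election only if there are at least three debates, and only by grouping weak and strong challengers together. In Tullock contests they can do so, for suitable distributions of quality, exactly when the exponent is also below one half.

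Two questions remain open. For general technologies, we have not closed the gap between the slit plane in Proposition 2 and the half-plane in Proposition 3. Also, the distributions we construct have several modes, and we do not know whether influential talk is possible when the density of quality is log-concave.

## Appendix

Sign changes of a vector are counted after deleting its zero entries.

**Proof of Lemma 1:** We use Fekete's lemma (Pinkus, 2010, Chapter 2). It states that if a matrix has $\ell$ columns, all minors of order $\ell-1$ in its first $\ell-1$ columns are positive, and all minors of order $\ell$ with consecutive rows are positive, then all its minors of order $\ell$ are positive.

By induction, assume that all minors of $K$ of order below $\ell$ are positive. It suffices to consider the minor with rows $k_0,\dots,k_0+\ell-1$ and columns $j_1<\dots<j_\ell$.

Suppose this minor is zero. Then a nontrivial combination of its rows vanishes. The coefficients are proportional to the cofactors of the last column, so they are nonzero and alternate in sign. Also, $f(k)$ is strictly increasing in $k$, because $z$ and $v(z)$ have positive covariance under any nondegenerate distribution on the $z_i$. Hence some $\Phi$ of the form (6), with $\gamma_k=f(k_0+k)$, satisfies

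$$\sum_{i>j}\mu_iz_i^{k_0}\Phi(z_i)=0\qquad\text{for }j=j_1,\dots,j_\ell .$$

The same equality holds for $j=0$, by the definition of $f$. Thus the sum vanishes on each of the $\ell+1$ nonempty blocks into which $j_1,\dots,j_\ell$ divide the types. By continuity, $\Phi$ has a zero in the convex hull of each block. This contradicts $Z_\ell$.

The minor is therefore nonzero for all positive weights, and so its sign does not depend on them. Let $\mu_1\to\infty$. Then $f(k)\to v(z_1)$ and

$$K_{kj}\to\sum_{i>j}\mu_i\big(v(z_i)-v(z_1)\big)z_i^k .$$

Subtracting from each chosen column the next one leaves sums over disjoint, ordered blocks. By multilinearity, the limiting minor is a positive combination of positive Vandermonde determinants. Hence the minor is positive. QED

**Proof of Lemma 2:** Richter's (1957) theorem states that the integrals of finitely many integrable functions can be reproduced by a finitely supported positive measure, with atoms in any given set of full measure. Apply it to $z^k$ and $z^kv(z)$, for $0\le k\le n$. Without changing $f_A$, $f_B$ or $u$, we may then assume that $\mu_A$ is supported on finitely many types that say A with positive probability and have $u\ge0$. We treat $\mu_B$ in the same way, with $u\le0$.

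Let $\mu=\mu_A+\mu_B$, and let $\alpha_i$ be the share of $\mu_A$ in the weight at $z_i$. Put $d_j=\alpha_{j+1}-\alpha_j$. Since $f_A\ne f_B$, we have $N\ge2$ and $d\ne0$. Summation by parts gives

(7) $(Kd)_k=\sum_i\alpha_i\mu_iz_i^k\big(v(z_i)-f(k)\big)=\big(f_A(k)-f(k)\big)\int z^kd\mu_A$.

As $f(k)$ is an average of $f_A(k)$ and $f_B(k)$ with positive weights, $(Kd)_k$ has the sign of $c_k$.

Let $d$ have $\ell-1$ sign changes. Divide its indices into $\ell$ consecutive runs, each of one weak sign and containing a nonzero entry. At the $\ell+1$ types that bound these runs, $\alpha$ alternately rises and falls strictly. At a peak $\alpha>0$, so the type says A and $u\ge0$. At a trough $\alpha<1$, so the type says B and $u\le0$. This proves (i).

Next, $u$ has at least $\ell$ positive zeros, counted with multiplicity. Otherwise, removing a factor that is positive on $(0,\infty)$ would leave a nonzero polynomial of degree below $\ell$ that weakly alternates in sign at $\ell+1$ points. Its divided difference at these points is zero and is a sum of terms of one weak sign. The polynomial would then vanish at all $\ell+1$ points, which is impossible.

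By Descartes' rule, $(c_k)$ has at least $\ell$ sign changes. Thus $\ell\le n$, and by (7) the vector $Kd$ strictly alternates in sign on some $\ell+1$ rows.

Suppose that $Z_1,\dots,Z_\ell$ hold. Let $V_t=\sum|d_j|K_{\cdot j}$, where the sum is over the $t$-th run. By Lemma 1 and multilinearity, all minors of order $\ell$ of $[V_1,\dots,V_\ell]$ are positive. On the $\ell+1$ rows just found, the determinant of $[V_1,\dots,V_\ell,Kd]$ is zero, since $Kd$ is a combination of the $V_t$. But its expansion along the last column consists of nonzero terms of one sign. This contradiction proves (ii). QED

**Proof of Lemma 3i:** $Z_1$ holds because $v$ is strictly increasing. For $\ell=2$, $\Phi$ does not vanish where $v=\gamma_1$. Elsewhere, $\Phi=0$ is equivalent to

$$\frac{w_1z}{w_0}=1+\frac{\gamma_1-\gamma_0}{v(z)-\gamma_1}.$$

The left side increases. The right side decreases on each of the two intervals on which it is defined. There are therefore at most two solutions. QED

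**Proof of Lemma 3ii:** Write $\Phi=Qv-M$, where $Q(z)=\sum w_k(-z)^k$ and $M(z)=\sum w_k\gamma_k(-z)^k$. The rational function $M/Q$ is finite and positive on the closed negative half-line, including $0$ and $\infty$.

The function $v$ has no zeros in the slit plane, so it has an analytic logarithm there that is real on $(0,\infty)$. In the upper half-plane, $\operatorname{Im}\log v$ avoids multiples of $2\pi$. It is small and positive just above any real point at which $v'>0$. Hence

(8) $0<\operatorname{Im}\log v(z)<2\pi$ whenever $\operatorname{Im}z>0$.

For $0<s\le1$, let $v_s=\exp\big((1-s)\log v+s\log z\big)$ and $\Phi_s=Qv_s-M$.

Fix $s_0\in(0,1)$. Choose $\delta\in(0,\pi/2)$ so small that $Q\neq0$ and $|\arg(M/Q)|<s_0\pi/2$ on the rays $\arg z=\pm(\pi-\delta)$. On the upper ray, (8) gives

$$s_0\pi/2<\operatorname{Im}\log v_s<2\pi-s_0\pi\qquad\text{for }s\in[s_0,1].$$

Thus $\Phi_s$ has no zero on this ray or, by conjugation, on the lower one.

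The harmonic function $\operatorname{Im}\log v(e^\xi)$ is bounded on the strip $|\operatorname{Im}\xi|<\pi$. Its gradient, and hence the derivative of $\log v(e^\xi)$, is therefore bounded on $|\operatorname{Im}\xi|\le\pi-\delta$. It follows that $|v(z)|/v(|z|)$ is bounded away from zero and infinity on the sector $|\arg z|\le\pi-\delta$.

In this sector, and uniformly in $s$, we thus have $v_s\to0$ as $z\to0$ and $v_s\to\infty$ as $z\to\infty$. The corresponding limits of $M/Q$ are $\gamma_0$ and $\gamma_{\ell-1}$. So $\Phi_s$ has no zeros in the sector outside a fixed annulus.

By the argument principle, the number of zeros of $\Phi_s$ in the sector is the same for all $s\in[s_0,1]$. It is at most $\ell$, because $\Phi_1=zQ-M$ is a polynomial of degree $\ell$. In particular, $\Phi_{s_0}$ has at most $\ell$ zeros in the right half-plane.

As $s_0\to0$, $\Phi_{s_0}\to\Phi$ locally uniformly. The limit is not identically zero, since $\Phi(0+)=-w_0\gamma_0$. By Hurwitz's theorem, $\Phi$ also has at most $\ell$ zeros in the right half-plane. QED

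**Proof of Propositions 1 and 2:** By Lemma 3i, the number $\ell$ in Lemma 2 is at least three. This gives both parts of Proposition 1. If $v$ is regular on the slit plane, Lemma 3ii rules out conclusion (ii) of Lemma 2, which gives Proposition 2. QED

**Proof of Proposition 3:** To construct an equilibrium, it suffices to find nonzero, finitely supported positive measures $\mu_A$ and $\mu_B$ such that $u\ge0$ on the support of the first and $u\le0$ on that of the second. We then take $\Pr(m,dz)$ proportional to $(1+z)^n\mu_m(dz)$.

For $b>0$ and $z\ne b$, define the positive function

(9) $\chi_b(z)=\dfrac{v(z)(z-b)}{z^2\big(v(z)-v(b)\big)}$.

Square brackets denote divided differences.

*Claim.* Let $n\ge3$. Suppose that $(-1)^n\chi_b[x_1,\dots,x_{n-1}]<0$ for some positive $x_1<\dots<x_{n-1}$, all different from $b$. Then with $n$ debates there is an influential equilibrium for some $p$ and $G$.

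To prove the claim, let $\sigma$ be a signed measure on $\{x_1,\dots,x_{n-1},b\}$ and put

(10) $h_0=\int v\,d\sigma$, $\quad h_1=\int zv\,d\sigma$, $\quad h_k=\int z^k\big(v-v(b)\big)d\sigma$ for $k\ge2$.

With $t_i=x_i^2\big(v(x_i)-v(b)\big)\sigma(\{x_i\})$, we have

(11) $h_k=\sum_it_ix_i^{k-2}$ for $k\ge 2$, and $h_1-bh_0=\sum_it_i\chi_b(x_i)$.

The values $h_2,\dots,h_n$ determine the $t_i$ through a Vandermonde system, and $h_0$ then determines $\sigma(\{b\})$. Thus $(h_0,h_2,\dots,h_n)$ are linear coordinates for $\sigma$.

At the point $(0,\dots,0,(-1)^n)$, the $t_i$ are $(-1)^n$ times the weights of the divided difference. So $t_i$ has sign $(-1)^{i-1}$, and

(12) $h_1=(-1)^n\chi_b[x_1,\dots,x_{n-1}]$.

This is negative by assumption. A small change in the coordinates gives $(-1)^kh_k>0$ for all $0\le k\le n$ and preserves the signs of the $t_i$.

Now let $\mu^a=a^{-3/2}\delta_a+\delta_b$, where $\delta_z$ is a unit mass at $z$. Define $f^a$ from $\mu^a$ as in (3), and put

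(13) $L_k=\int z^kd\mu^a$ and $H_k=\int z^k\big(v-f^a(k)\big)d\sigma$.

As $a\to0$, $f^a(k)\to0$ for $k=0,1$, and $f^a(k)\to v(b)$ for $k\ge2$. Hence $H_k\to h_k$. Fix $a<\min(x_1,b)$ such that $(-1)^kH_k>0$ for all $k\le n$.

Let $\mu_A=\mu^a+\eta\sigma^+$ and $\mu_B=\mu^a+\eta\sigma^-$, where $\sigma^\pm$ are the positive and negative parts of $\sigma$. As $\eta\downarrow0$,

$$f_A(k)-f_B(k)=\eta H_k/L_k+O(\eta^2).$$

For small $\eta$, this difference has sign $(-1)^k$. The $n+1$ closed intervals with endpoints $f_A(k)-q_I$ and $f_B(k)-q_I$ are also disjoint, because $f^a$ is strictly increasing.

Choose $\rho_i\in(x_i,x_{i+1})$ and let

$$\Pi(z)=(a-z)(b-z)\prod_{i=1}^{n-2}(\rho_i-z).$$

Its coefficient $\Pi_k$ of $z^k$ has sign $(-1)^k$. For small $C>0$, there is a $G$ with a smooth positive density that gives the $k$-th interval probability $C|\Pi_k|/\binom nk$. Then $u=C\Pi$.

Types $a$ and $b$ are indifferent. At $x_i$, the sign of $u$ is $(-1)^{i-1}\operatorname{sgn}(x_i-b)$, which is the sign of $\sigma(\{x_i\})$. Every type therefore behaves optimally, and the claim follows.

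*(i)* As $b\to\infty$, the ratio $\chi_b(y)/\chi_b(x)$ tends to $\dfrac{v(y)/y^2}{v(x)/x^2}>1$. For large $b$, the claim applies with $n=3$.

*(ii)* By the claim, for each $b$, every divided difference of $\chi_b$ of order $j$ has weak sign $(-1)^j$. In particular, $\chi_b$ is convex on its domain, so it extends continuously to $b$. The sign conditions extend with it.

Bernstein's theorem states that a continuous function on $(0,\infty)$ whose $j$-th differences have weak sign $(-1)^j$ for all $j\ge0$ is the Laplace transform of a positive measure (Widder, 1941, Chapter IV). Hence $\chi_b$ extends analytically to the right half-plane. By (9),

$$v(z)\big(z^2\chi_b(z)-z+b\big)=v(b)z^2\chi_b(z).$$

This gives a meromorphic extension of $v$ to that half-plane. By uniqueness of continuation, it does not depend on $b$.

The identity shows that $v(z)=v(b)$ only if $z=b$. As $b$ is arbitrary, $v$ takes no value in $(0,\infty)$ at non-real points. By the open mapping theorem, it has no zeros or poles at such points either. It is finite on the positive axis, so it is regular on the right half-plane. QED

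**Proof of Proposition 4:** If $n\le2$, apply Proposition 1. If $r\ge1/2$, the argument of $z^{1/r}$ lies in $(0,2\pi)$ throughout the upper half-plane, and Proposition 2 applies. It remains to consider $n\ge3$ and $\lambda=1/r>2$.

*Step 1: a limiting solution.* In this step, use (9)–(13) with $z^\lambda$ in place of $v$, with $b=1$, and with two points $x<1<y$. Thus (12) is used in its three-debate form. The function

$$\chi_1(z)=\frac{z^{\lambda-2}(z-1)}{z^\lambda-1}$$

extends continuously to $z=1$, is positive, and tends to zero at $0$ and $\infty$. Also, $z\chi_1'(z)/\chi_1(z)\to-1$ as $z\to\infty$. We can therefore fix $x<1<y^*$ with $\chi_1(x)=\chi_1(y^*)$ and $\chi_1'(y^*)<0$.

Write $\sigma=\sigma_x\delta_x+\sigma_1\delta_1+\sigma_y\delta_y$ and $\omega=(\sigma_x,\sigma_1,\sigma_y,y)$. By (11), $(h_0,h_2,h_3,y)$ are smooth coordinates for $\omega$. On the line $(0,0,-1,y)$, equation (12) gives $h_1=-\chi_1[x,y]$, which has a simple zero at $y^*$.

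At the corresponding $\omega$, the map $\omega\mapsto(h_0,h_1,h_2,h_3)$ therefore takes the value $(0,0,0,-1)$ and has a nonsingular Jacobian. There $t_1>0>t_2$, so $\sigma_x<0$ and $\sigma_y<0$.

By the implicit function theorem, applied with $f^a(0),\dots,f^a(3)$ as parameters, these properties persist for small $a$. Fix $a<x$ and a point $\omega^a$ at which $(H_0,H_1,H_2,H_3)=(0,0,0,-1)$, the Jacobian is nonsingular, $\sigma_x,\sigma_y<0$ and $y>1$. Fix also $\rho>1$ and a closed ball $W$ around $\omega^a$ on which $\sigma_x,\sigma_y<0$ and $y>\rho$.

*Step 2: a strict equilibrium.* For $\omega\in W$ and small $\eta>0$, let $\mu_A$ and $\mu_B$ be the images under $z\mapsto\eta z$ of the positive measures

$$a^{-3/2}\delta_{a-\eta^2}+\delta_{1+\eta^2}$$

and

$$a^{-3/2}\delta_{a+\eta^2}+(1-\eta\sigma_1)\delta_{1-\eta^2}-\eta\sigma_x\delta_x-\eta\sigma_y\delta_y ,$$

respectively. With the actual quality function $q_Iz^\lambda$, equation (3) gives

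$$f_A(k)-f_B(k)=q_I\eta^{\lambda+1}\big(H_k(\omega)/L_k+O(\eta)\big),\qquad 0\le k\le n,$$

uniformly on $W$. Both $f_A(k)$ and $f_B(k)$ tend to zero. By the mean value theorem, the $k$-th coefficient of

$$\tilde u=\frac{u}{q_I\eta^{\lambda+1}G'(-q_I)}$$

converges uniformly on $W$ to $\binom nkH_k(\omega)/L_k$. Divide with remainder:

(14) $\tilde u(z)=(z-\eta a)(z-\eta)(z-\eta\rho)\,T(z)+R_0+R_1z+R_2z^2$.

The divisor tends to $z^3$. Hence the coefficients of $T$ stay bounded, and the continuous map $\omega\mapsto(R_0,R_1,R_2,T(0))$ converges uniformly to $\big(\binom nkH_k(\omega)/L_k\big)_{k=0}^3$.

The limit is a local diffeomorphism at $\omega^a$. By Brouwer's theorem, every sufficiently small continuous perturbation of it attains, somewhere in $W$, its value at $\omega^a$. So for each small $\eta$ there is an $\omega\in W$ with

$$R_0=R_1=R_2=0,\qquad T(0)=-\tbinom n3/L_3 .$$

All six types are $O(\eta)$, so $T$ is negative at each of them when $\eta$ is small. By (14), at these types $u(\eta\zeta)$ has the sign of $(a-\zeta)(1-\zeta)(\rho-\zeta)$. This is positive at $\zeta=a-\eta^2$ and $1+\eta^2$, the types that say A. It is negative at $\zeta=a+\eta^2$, $x$, $1-\eta^2$ and $y$, the types that say B. This gives the required equilibrium and its distribution $p^*$.

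*Step 3: nearby distributions.* Let $f^*=(f_A,f_B)\in\mathbb R^{2n+2}$ be the expectations in this equilibrium. Choose a closed cube $F$ around $f^*$, and small intervals around the six qualities, such that the same strict preferences hold on these intervals for all expectations in $F$.

Let $p$ be atomless and give positive probability to each interval. For $f\in F$, the polynomial (4) is nonzero, so almost every type has a strict preference. Let $\Gamma_p(f)$ be the expectations (3) that result when each type makes her preferred statement. By dominated convergence, $\Gamma_p$ is continuous.

As $p\to p^*$ in distribution and in mean, the qualities outside the six intervals have vanishing probability and a vanishing contribution to the mean. Hence $\Gamma_p\to f^*$ uniformly on $F$. For $p$ close enough to $p^*$, the map $\Gamma_p$ sends $F$ into itself. By Brouwer's theorem it has a fixed point, which is an influential equilibrium. QED

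**Proof of Proposition 5:** We use induction on the number of debates, for all initial beliefs. With no debates, all used statements must lead to the same expectation, because $G$ is strictly increasing.

For the inductive step, let $m$ be a used first statement. After $m$ and either result of the first debate, play is an equilibrium of the game with one debate fewer. By induction, the final expectation on the equilibrium path is $f_m(k)$, whatever is said later.

Every sequence of results has positive probability for every type. Any type can therefore obtain the expectations $f_m$ by saying $m$ and making only used statements afterwards. The first statements must then form an equilibrium of the game in Section 2. By Proposition 1 or 2, $f_m$ does not depend on $m$, and so it equals $E[q\mid k]$. QED
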